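# Memorization Removes the Bellman-Residual Bias of Gaussian-Mixture-Model Q-Functions Trained on Complete Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimizing the squared Bellman residual of sampled transitions is known to be biased in stochastic environments. This paper shows that, for Gaussian-mixture-model Q-functions (GMM-QFs), the bias disappears at a model size that is determined here up to logarithmic factors. The setting is a terminating Markov decision process with finitely many actions, bounded losses and bounded transition densities in dimension $D\ge3$, observed through $n$ complete on-policy episodes with random starts. If the true Q-function has noisy residuals then, with high probability, every critical point with $O(n/\log n)$ Gaussians and polynomially bounded parameters stays a constant $L_1$ distance away from it. In contrast, Riemannian gradient descent on the same loss reaches zero loss and is consistent if it starts from $n\log^3n$ random, strongly anisotropic Gaussians and takes small steps in the means and covariances. With polynomially more Gaussians, no step needs to be reduced, and for Lipschitz Q-functions and $D\ge5$ the error is of order $n^{-1/(D+2)}$. Policy iteration that restarts this procedure in every round has no error floor. On independent transitions the same procedure converges to another limit, which is identified and can be biased.

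## I. Introduction

In reinforcement learning (RL), policy iteration (PI) alternates between estimating the long-term loss (Q-function) of a policy and acting greedily on that estimate [2], [3]. Bellman-residual (BR) minimization is an attractive way to carry out the first step, because it yields one smooth loss to which any descent method applies.

Its drawback is the double-sampling problem [4], [3, §11.5]. The expected squared residual contains the conditional variance of the next value, so its minimizer is in general not the true Q-function. The usual remedies change the data, the loss or the update. They include two independent successors per state [4], auxiliary functions [5], kernel losses [6] and surrogate successors [7]. The stationary points of the exact residual are studied in [9].

Vu and Slavakis [1] minimize the uncorrected loss over Gaussian-mixture-model Q-functions (GMM-QFs), learning weights, means and full covariance matrices by Riemannian gradient descent. A sparse online variant appears in [8]. The performance bound of [1] rests on assumptions about the critical points reached, and it contains an error floor that the authors associate with the BR bias. It leaves open whether the algorithm can find the true Q-function of a stochastic environment at all, and how many Gaussians this would take.

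The classical argument for the bias fixes the model and lets the data grow. It does not cover models that fit the data exactly. Along a complete episode, zero residuals force a function to equal the observed returns, which are unbiased. This identity underlies the noise model of Engel, Mannor and Meir [10]. Xiao et al. [11] identify the limit of overparameterized linear BR minimization as a minimum-norm solution, and Fujimoto et al. [12] show that zero residuals on incomplete data may be uninformative.

Fitting noisy returns exactly is not enough, since interpolation in fixed dimension can be inconsistent at every bandwidth [13]. Consistent interpolants have been obtained from singular kernels [14] and from kernels with an added spike [15], following the principle that many weak features can absorb noise [16]. It turns out that randomly oriented thin Gaussians have the same effect.

The contributions, all under Assumption 1, are as follows.

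**(C1)** Small models are biased at *every* critical point, whenever the true Q-function has noisy residuals. This holds for any fixed number $K$ of Gaussians, and up to $K=O(n/\log n)$ for polynomially bounded parameters (Theorem 2).

**(C2)** From a data-independent anisotropic initialization with large $K$, Riemannian descent reaches zero loss. Its output estimates the minimizer of a *whitened* residual, which for complete episodes is the true Q-function (Theorem 4). If means and covariances take small steps, $K\ge n\log^3n$ suffices. With the metric of [1], $K\ge n^{1+7/(D+2)}$ gives the rate $n^{-1/(D+2)}$ for Lipschitz Q-functions and $D\ge5$ (Corollary 5).

**(C3)** PI with complete episodes and restarts converges to the optimal Q-function without any smoothness assumption (Theorem 6).

These appear to be the first consistency guarantees for gradient descent on the uncorrected BR loss in a general class of stochastic environments. The optimization argument adapts the path-length technique of [18] and works in the "lazy" regime of [17], where means and covariances move little. Memorization is also known to be necessary, for different reasons, in some regression problems [19].

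Section II fixes the setting. Sections III and IV treat small and large models, respectively, and Section V concludes. All proofs are in the appendices.

## II. Episodes and Bellman Residuals

### A. Notations

States $s$ lie in a Borel subset $\mathfrak S$ of the unit ball of $\mathbb R^D$, and actions $a$ lie in a finite set $\mathfrak A$. Write $z=(s,a)$. The one-step loss is $g(z)$ and the discount factor is $\alpha\in[0,1)$. All functions and policies are measurable.

**Assumption 1.** The dimension satisfies $D\ge3$, and $|g|\le1$. There are a probability measure $\nu$ on $\mathfrak S$ with bounded Lebesgue density and constants $p_0,p_1>0$ such that, from every $z$:

**(i)** the process terminates with probability at least $p_0$;

**(ii)** the next state has a sub-probability density $p(s'\mid z)\le p_1$ with respect to $\nu$.

Part (i) can always be arranged. A problem with discount $\alpha_0$ keeps its Q-functions if it is stopped with probability $1-\sqrt{\alpha_0}$ per step and discounted by $\sqrt{\alpha_0}$.

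Let $\mathfrak P$ be the product of $\nu$ and the uniform law on $\mathfrak A$, and let $\|\cdot\|_p$ be the norm of $L_p(\mathfrak P)$. For a policy $\mu:\mathfrak S\to\mathfrak A$, define
$$(P_\mu Q)(z):=\int Q(s',\mu(s'))\,p(s'\mid z)\,\nu(ds'),\qquad \mathcal T_\mu Q:=g+\alpha P_\mu Q .$$
The mapping $\mathcal T$ is defined likewise, with $\min_aQ(s',a)$ in the integral. The fixed points of $\mathcal T_\mu$ and $\mathcal T$ are $Q_\mu$ and $Q^\diamond$.

### B. Data and loss

Fix a length limit $H\in\{1,2,\dots,\infty\}$. An *episode* starts from a pair drawn from $\mathfrak P$ and then follows $\mu$, until it terminates or completes $H$ transitions. The data are $n$ independent episodes. Thus $H=\infty$ gives complete episodes, while $H=1$ gives independent transitions, as in the analysis of [1].

List the visited pairs, episode by episode, as $\mathbf z=(z_1,\dots,z_N)$, and let $T$ be the number of transitions. The BR loss is
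$$\hat{\mathcal L}(Q):=\frac1T\sum_{\text{transitions}}\big[g(z_t)+\alpha Q(z_{t+1})-Q(z_t)\big]^2=\frac1T\|\mathbf g-\mathbf AQ(\mathbf z)\|^2, \tag{1}$$
where $Q(z_{t+1})$ is replaced by $0$ upon termination. The $T\times N$ matrix $\mathbf A$ satisfies
$$\|\mathbf A\|\le2,\qquad\|\mathbf A^\top w\|\ge(1-\alpha)\|w\|\quad\forall w. \tag{2}$$

Following the variant used in the tests of [1], the class $\mathcal Q_K$ consists of the functions
$$Q(s,a)=\sum_{k=1}^K\xi_k^{(a)}G_k(s),\qquad G_k(s):=e^{-(s-\mathbf m_k)^\top\mathbf C_k^{-1}(s-\mathbf m_k)},$$
with real weights and positive definite $\mathbf C_k$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $D$, $|\mathfrak A|$, $\alpha$, $H$, the bounds in Assumption 1, and the line-search constant $\sigma_{\rm A}$ below.

## III. The Bias of Small GMM-QFs

Let $\sigma^2$ be the expected sum, over one episode, of the squared residuals of $Q_\mu$. It is positive unless the next value is almost surely determined by the current pair. Define
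$$\partial(Q):=\frac{d}{dx}\hat{\mathcal L}(xQ)\Big|_{x=1}.$$
This quantity vanishes whenever the gradient with respect to the weights does, and hence at every critical point.

**Theorem 2.** Let Assumption 1 hold and let $\sigma^2>0$. There are $c,C,\kappa>0$, depending also on $\sigma^2$, with the following properties.

**(i)** Let a fixed class $\mathcal F$ be covered by $M$ sup-norm balls of radius $\kappa$. With probability at least $1-C/n$, every $Q\in\mathcal F$ with $\partial(Q)\le c$ satisfies $\|Q-Q_\mu\|_1\ge cM^{-C/n}$.

**(ii)** Let $K\le n$, and let $\mathcal F$ consist of the members of $\mathcal Q_K$ with $|\xi_k^{(a)}|,\|\mathbf m_k\|,\|\mathbf C_k^{-1}\|\le n^B$. Then the bound in (i) gives
$$\|Q-Q_\mu\|_1\ge c\,n^{-C_BK/n},$$
where $C_B$ depends also on $B$.

**(iii)** For fixed $K$ and unrestricted parameters, with probability tending to one, every $Q\in\mathcal Q_K$ with $\partial(Q)\le c$ satisfies $\|Q-Q_\mu\|_1\ge c$.

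*Proof:* See Appendix B.

Within the class of part (ii), $K=O(n/\log n)$ rules out consistency, and $K=o(n)$ rules out every polynomial rate. No choice of optimizer or initialization avoids this.

## IV. Riemannian Optimization of Large GMM-QFs

### A. Algorithms

For $\vartheta\in(0,1]$, equip the parameter manifold with the metric
$$\|\dot\xi\|^2+\frac1\vartheta\sum_{k}\Big(\|\dot{\mathbf m}_k\|^2+\|\mathbf C_k^{-1/2}\dot{\mathbf C}_k\mathbf C_k^{-1/2}\|_{\rm F}^2\Big). \tag{3}$$
The choice $\vartheta=1$ is the metric of [1]. In general, the steps of the means and covariances are multiplied by $\vartheta$.

**Algorithm 1** (policy evaluation). *Input:* the data, $K$, a thickness $h\in(0,1)$, and line-search constants $\bar\eta>0$ and $\beta,\sigma_{\rm A}\in(0,1)$.

1. Draw independently $u_k$ uniform on the unit sphere and $b_k$ uniform on $[-2,2]$. Set
$$\xi_k^{(a)}=0,\qquad\mathbf m_k=b_ku_k,\qquad\mathbf C_k=h^2u_ku_k^\top+n^2(\mathbf I-u_ku_k^\top).$$
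2. Update all parameters by $\Omega^{(j+1)}=\exp_{\Omega^{(j)}}\big(-\eta_j\nabla\hat{\mathcal L}(\Omega^{(j)})\big)$. The step $\eta_j$ is the largest of $\bar\eta\beta,\bar\eta\beta^2,\dots$ that satisfies
$$\hat{\mathcal L}(\Omega^{(j)})-\hat{\mathcal L}(\Omega^{(j+1)})\ge\sigma_{\rm A}\eta_j\|\nabla\hat{\mathcal L}(\Omega^{(j)})\|^2. \tag{4}$$
3. Return the function $\hat Q$ given by the limit of the iterates, or $0$ if there is no limit.

For $\vartheta=1$, step 2 is [1, Algorithm 2] with its Armijo rule, run to convergence.

**Algorithm 2** (policy iteration). Start from any $\mu_0$. In round $r$, collect $n$ fresh complete episodes under $\mu_r$ and obtain $\hat Q_r$ from a fresh run of Algorithm 1. Then choose $\mu_{r+1}(s)\in\arg\min_a\hat Q_r(s,a)$.

### B. The whitened residual

For the quantities $\mathbf A,\mathbf g,\mathbf z$ of a *single* episode, let $\mathbf A^\dagger:=\mathbf A^\top(\mathbf A\mathbf A^\top)^{-1}$ and
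$$\mathcal W(Q):=\mathbb E\,\big\|\mathbf A^\dagger\big(\mathbf g-\mathbf AQ(\mathbf z)\big)\big\|^2 .$$
The algorithms never use this functional, but it determines their limit.

**Lemma 3.** Under Assumption 1, $\mathcal W$ has a unique minimizer $Q_\mu^H$ in $L_2(\mathfrak P)$.

**(i)** The function $Q_\mu^H$ and the entries of $\mathbf e:=\mathbf A^\dagger(\mathbf g-\mathbf AQ_\mu^H(\mathbf z))$ are bounded by $C$, and
$$\mathbb E\sum_te_t\,\varphi(z_t)=0\qquad\forall\varphi\in L_2(\mathfrak P). \tag{5}$$

**(ii)** For complete episodes, $Q_\mu^\infty=Q_\mu$.

**(iii)** If $\alpha>0$, $g>0$, and the first transition is nonterminal with positive probability, then $Q_\mu^1\ne Q_\mu$.

*Proof:* See Appendix A.

### C. Performance analysis

For $Q\in L_2(\mathfrak P)$, define the approximation modulus
$$\rho_Q(\ell):=\max_a\inf_q\Big\{\|Q(\cdot,a)-q\|_{L_2(\nu)}+\ell\,\|q\|_{W^{1,2}(\mathbb R^D)}\Big\}.$$
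Smooth compactly supported functions are dense in $L_2(\nu)$, so $\rho_Q(\ell)\to0$ as $\ell\to0$. If $Q$ is bounded and Lipschitz in $s$, a compactly supported Lipschitz extension gives $\rho_Q(\ell)=O(\ell)$.

**Theorem 4.** Let Assumption 1 hold and let $n\ge C$. Set
$$\ell:=(nh)^{-1/(D-1)},\qquad\varepsilon:=\ell+\sqrt{\frac h\ell}+\sqrt{\frac nK}+\frac{\sqrt\vartheta\,n}{Kh^2},\qquad\delta:=\frac1n+n^2(h\log n)^D,$$
and suppose that $\varepsilon\le1/\log n$. For every $\mu$ there is an event $\mathcal E$, of probability at least $1-C\delta$, on which the iterates of Algorithm 1 converge and their loss tends to zero geometrically. Moreover,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\hat Q-Q_\mu^H\|_1\big]\le C\big(\varepsilon+\rho_{Q_\mu^H}(\ell)\big).$$

*Proof:* See Appendix C.

The mechanism is geometric. A thin, randomly oriented Gaussian that covers one state covers a second one, at distance $d\gg h$, with probability of order $h/d$. The induced kernel therefore has a narrow peak and a long tail. The peak stores the noise $e_t$ at little cost in $L_1$, while the tail learns $Q_\mu^H$.

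**Corollary 5.** Let Assumption 1 hold, let $H=\infty$, and let $h=n^{-\gamma}$ for a fixed $\gamma\in(2/D,1)$.

**(i)** Suppose that $\vartheta=h^4$ and $K\ge n\log^3n$, or that $\vartheta=1$ and $K\ge n^{1+2\gamma}\log^2n$. Then $\|\hat Q-Q_\mu\|_1\to0$ in probability.

**(ii)** Suppose that $D\ge5$ and that $Q_\mu$ is Lipschitz in $s$. If $\gamma=3/(D+2)$, $\vartheta=1$ and $K\ge n^{1+7/(D+2)}$, then $\|\hat Q-Q_\mu\|_1=O_{\mathbb P}(n^{-1/(D+2)})$.

*Proof:* Here $\ell=n^{-(1-\gamma)/(D-1)}$ and $h/\ell=n^{(1-\gamma D)/(D-1)}$, and $\delta$ tends to zero polynomially. Apply Theorem 4 and Lemma 3(ii). ∎

The rate in (ii) is the minimax rate of Lipschitz regression [20]. The proof of Theorem 4 also shows that the learned parameters are polynomially bounded. Hence Theorem 2(ii) and Corollary 5(i) place the threshold for consistency between $n/\log n$ and $n\log^3n$ Gaussians. By Lemma 3(iii), a large model alone does not suffice: the same algorithm can remain biased when $H=1$.

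**Theorem 6.** Under the hypotheses of Theorem 4 with $H=\infty$, Algorithm 2 satisfies, for every $r$,
$$\mathbb E\,\|Q_{\mu_r}-Q^\diamond\|_\infty\le\frac{2\alpha^r}{1-\alpha}+C\Big(\varepsilon+\delta+\sup_\mu\rho_{Q_\mu}(\ell)\Big).$$
With the parameters of Corollary 5(i), the last term tends to zero. If $D\ge5$ and the functions $Q_\mu$ are uniformly Lipschitz, then the parameters of Corollary 5(ii) and $r=\lceil\log n/(1-\alpha)\rceil$ give
$$\|Q_{\mu_r}-Q^\diamond\|_\infty=O_{\mathbb P}\big(n^{-1/(D+2)}\big).$$

*Proof:* See Appendix D.

## V. Conclusions

Under Assumption 1 and with complete episodes, the bias of BR minimization over GMM-QFs depends on model size. In a noisy environment it affects every critical point of a model of fixed size. It vanishes for a suitably initialized model that is slightly larger than the dataset.

The positive results need on-policy episodes with random starts, the stated initialization, and a restart in every PI round. The means and covariances move little, and no statistical advantage over direct regression on returns is claimed. It remains open whether Riemannian descent can create the required anisotropy from a generic initialization.

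## Appendix A. Proof of Lemma 3

Consider one episode, with $\tau$ visited pairs. Given the past, the next pair has sub-density at most $p_1|\mathfrak A|$ with respect to $\mathfrak P$, and each step terminates with probability at least $p_0$. Thus $\tau$ has a geometric tail. Summing over time indices gives, for $\varphi,\psi\ge0$,
$$\mathbb E\Big[\tau\sum_t\varphi(z_t)\Big]\le C\!\int\!\varphi\,d\mathfrak P,\qquad\mathbb E\Big[\tau\sum_{t\ne t'}\psi(z_t,z_{t'})\Big]\le C\!\iint\!\psi\,d\mathfrak P\,d\mathfrak P. \tag{6}$$

The operator $P_\mu$ maps $L_1$ to $L_\infty$ with norm at most $p_1|\mathfrak A|$, and it is nonexpansive on $L_\infty$. Hence $\sum_j\alpha^jP_\mu^j$ is bounded on $L_1$ and $L_2$. By Jensen's inequality, for $p\in\{1,2\}$,
$$\|Q\|_p\le C\|Q-\alpha P_\mu Q\|_p\le C\big(\mathbb E|Q(z_1)-\alpha Q(z_2)|^p\big)^{1/p}. \tag{7}$$

Let $\Pi:=\mathbf A^\dagger\mathbf A$, the orthogonal projection onto the row space of $\mathbf A$. The quadratic part of $\mathcal W$ is $\mathbb E\|\Pi Q(\mathbf z)\|^2$. It is at most $C\|Q\|_2^2$ by (6). It is at least $c\|Q\|_2^2$ by (7), because $\|\mathbf Av\|\le2\|\Pi v\|$. Therefore $\mathcal W$ has a unique minimizer, which is characterized by (5) and has $L_2$ norm at most $C$.

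For $H=\infty$, the matrix $\mathbf A$ is invertible and $(\mathbf A^{-1}\mathbf g)_t=\sum_{t'\ge t}\alpha^{t'-t}g(z_{t'})$. By the Markov property, the conditional mean of this return given $z_1,\dots,z_t$ is $Q_\mu(z_t)$. Thus $Q_\mu$ satisfies (5). This proves (ii), and (i) for $H=\infty$.

For $H<\infty$, write $Q=Q_\mu^H$, so that $\mathbf e=\mathbf A^\dagger\mathbf g-\Pi Q(\mathbf z)$ with $\|\mathbf A^\dagger\mathbf g\|\le C$. One has $\Pi_{tt}\ge0$ and $|\Pi_{tt'}|\le1$. Projection onto the first row of $\mathbf A$ shows that $\Pi_{11}\ge1/2$. For a measurable set $U$, insert $\varphi=\operatorname{sign}(Q)\mathbf 1_U$ into (5) and use (6):
$$\tfrac12\int_U|Q|\,d\mathfrak P\le C(1+\|Q\|_1)\,\mathfrak P(U).$$
Hence $Q$ is bounded, and so is $\mathbf e$. This completes (i).

For $H=1$, let $d$ be the residual of $Q_\mu$. If $Q_\mu^1=Q_\mu$, then (5) with $\varphi=1$ reads
$$\mathbb E\Big[d\Big(\mathbf 1_{\rm terminal}+\frac{1-\alpha}{1+\alpha^2}\mathbf 1_{\rm nonterminal}\Big)\Big]=0 .$$
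Since $\mathbb Ed=0$ and $\alpha>0$, this forces $\mathbb E[d\,\mathbf 1_{\rm terminal}]=0$. Upon termination, however, $d=-\alpha(P_\mu Q_\mu)(z_1)$. Under the hypotheses of (iii) that expectation is negative, a contradiction. ∎

## Appendix B. Proof of Theorem 2

Let $d_t(Q)$ be the residual in (1). Let $Y_i(Q)$ be the sum of $d_t(Q)\,[d_t(Q)-g(z_t)]$ over the transitions of episode $i$. Then
$$\partial(Q)=\frac2T\sum_iY_i(Q).$$
The residuals of $Q_\mu$ have conditional mean zero, so $\mathbb EY_i(Q_\mu)=\sigma^2$. Also $|Y_i(Q_\mu)|\le C\tau_i$. By Chebyshev's inequality, with probability at least $1-C/n$,
$$\sum_iY_i(Q_\mu)\ge\tfrac34n\sigma^2,\qquad\sum_i\tau_i^2\le Cn. \tag{8}$$

For $\kappa\le1/4$, say that $Q$ *misses* an episode if $|Q-Q_\mu|>4\kappa$ at one of its pairs. If episode $i$ is not missed, then $|Y_i(Q)-Y_i(Q_\mu)|\le C\kappa\tau_i$. In every case $Y_i(Q)\ge-\tau_i/4$, because $d(d-g)\ge-1/4$. If $Q$ misses $J$ episodes, then (8) and the Cauchy–Schwarz inequality give
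$$\sum_iY_i(Q)\ge\tfrac34n\sigma^2-C\kappa n-C\sqrt{Jn}.$$
Fix $\kappa$ with $C\kappa\le\sigma^2/4$. For small $c$, the condition $\partial(Q)\le c$ implies $\sum_iY_i(Q)\le n\sigma^2/4$. On (8), every such $Q$ therefore misses at least $c_1n$ episodes, for a constant $c_1>0$.

**(i)** Let $\mathcal F_x:=\{Q\in\mathcal F:\|Q-Q_\mu\|_1<x\}$. This class has a sup-norm $2\kappa$-net consisting of at most $M$ of its own members. For a member $\tilde Q$ of the net, (6) and Markov's inequality show that an episode meets $\{|\tilde Q-Q_\mu|>2\kappa\}$ with probability at most $Cx/\kappa$. The probability that some $Q\in\mathcal F_x$ misses at least $c_1n$ episodes is thus at most
$$M\,2^n(Cx/\kappa)^{c_1n}.$$
This equals $2^{-n}$ for $x=(\kappa/C)(4^nM)^{-1/(c_1n)}$, which proves (i).

**(ii)** The class has $O(K)$ parameters $(\xi_k,\mathbf m_k,\mathbf C_k^{-1})$ of polynomial size. The map from these parameters to $Q$ has a polynomial Lipschitz constant in the sup norm. Hence $\log M\le C_BK\log n$.

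**(iii)** The subgraphs of the members of $\mathcal Q_K$ are defined by a fixed formula in polynomials and exponentials, so they have finite VC dimension [21]. The same then holds for the sets $U_Q:=\{|Q-Q_\mu|>4\kappa\}$.

Choose $t_0$ with $\mathbb P(\tau>t_0)\le c_1/4$. With probability tending to one, at most $c_1n/2$ episodes are longer than $t_0$. Each $Q$ with $\partial(Q)\le c$ then has a time $t\le t_0$ at which at least $c_1n/(2t_0)$ episodes lie in $U_Q$. The uniform law of large numbers, applied for each $t\le t_0$, and (6) give $\mathfrak P(U_Q)\ge c$. The claim follows. ∎

## Appendix C. Proof of Theorem 4

Write $Q^\circ:=Q_\mu^H$ and $\bar\varepsilon:=\varepsilon+\rho_{Q^\circ}(\ell)\le C$. The hypothesis on $\varepsilon$ implies
$$nh\ge\log^2n,\qquad K\ge n\log^2n,\qquad h\le\ell\le1/\log n,\qquad\varepsilon\ge n^{-1/2}.$$

### 1) The kernel

For $\theta=(u,b)$, let $R_\theta(s):=e^{-(u^\top s-b)^2/h^2}$. The initial Gaussians satisfy $|G_k-R_{\theta_k}|\le n^{-2}$ on $\mathfrak S$, where $\theta_k=(u_k,b_k)$.

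Let $d\theta:=du\,db/(h\sqrt{\pi/2})$, where $du$ is the uniform probability on the sphere and $b\in\mathbb R$. Regard $R(s):\theta\mapsto R_\theta(s)$ as an element of $\mathcal H:=L_2(d\theta)$. With $\lambda:=Kh\sqrt{\pi/2}/4$,
$$\mathbb E\sum_k\varphi(\theta_k)=\lambda\int_{|b|\le2}\varphi\,d\theta,\qquad\int_{|b|>2}R_\theta(s)^2d\theta\le\sqrt2\,e^{-1/h^2}\le n^{-20} \tag{9}$$
for integrable $\varphi$ and $s\in\mathfrak S$.

Integration over $b$ gives $\langle R(s),R(s')\rangle=\Psi(s-s')$, where
$$\Psi(x)=\int e^{-(u^\top x)^2/(2h^2)}du=\int e^{i\omega^\top x}S(\omega)\,d\omega,\qquad S(\omega)=c_Dh\|\omega\|^{1-D}e^{-h^2\|\omega\|^2/2}.$$
Here $S$ is the density of $u$ multiplied by an independent $\mathcal N(0,h^{-2})$ variable.

After complexification, $R(s)\mapsto e^{-i\omega^\top s}$ extends to an isometry from the closed span of the $R(s)$ onto $L_2(S\,d\omega)$. Consequently, a real function $f(x)=\int\hat f(\omega)e^{i\omega^\top x}d\omega$ has a representation
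$$f=\langle v_f,R(\cdot)\rangle,\qquad\|v_f\|^2=\int|\hat f|^2/S, \tag{10}$$
whenever the last integral is finite.

Split $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ carries the frequencies $\|\omega\|\le1/\ell$. By (10), $\Psi_1(\cdot-s)=\langle R_1(s),R(\cdot)\rangle$ for some $R_1(s)\in\mathcal H$. Plancherel's identity, $D\ge3$ and $nh\ell^{D-1}=1$ give
$$\|R_1(s)\|^2=\Psi_1(0)\le\frac h\ell,\qquad n\int_{\mathbb R^D}\Psi_2^2\le Cnh^2\ell^{D-2}=C\frac h\ell. \tag{11}$$

These objects are extended to pairs $z=(s,a)$ by using one copy of $\mathcal H$ per action. In particular, $\Psi_2(z,z'):=\Psi_2(s-s')\mathbf 1_{a=a'}$. Finally, let $F_\xi(s,a):=\sum_k\xi_k^{(a)}R_{\theta_k}(s)$, and let $\Phi$ be the matrix of the map $\xi\mapsto F_\xi(\mathbf z)$.

### 2) The event $\mathcal E$

Let $\mathcal E_1$ be the event, depending only on the data, on which
$$N\le Cn,\qquad\min_{t\ne t'}\|s_t-s_{t'}\|\ge h\log n,\qquad\sup_{u,\,|b|\le2}\sum_tR_\theta(s_t)^2\le Cnh. \tag{12}$$
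The first condition fails with probability at most $C/n$.

For the other two, concatenate infinitely many episodes and consider the first $Cn$ states. Each has a bounded Lebesgue density given its predecessors. A union bound shows that the second condition fails with probability at most $Cn^2(h\log n)^D$.

Each $R_\theta(s_t)^2\in[0,1]$ has conditional mean at most $Ch$, so $\mathbb E\exp\sum_tR_\theta(s_t)^2\le e^{Cnh}$. The function $R_\theta^2$ is $C/h$-Lipschitz in $\theta$. Markov's inequality and a union bound over an $h^2$-net, whose size is polynomial in $n$, give the third condition with failure probability at most $1/n$.

Since $S(\omega)\ge ch^De^{-h^2\|\omega\|^2}$, on $\mathcal E_1$ one has
$$[\Psi(s_t-s_{t'})]_{t,t'}\succeq c\,\big[e^{-\|s_t-s_{t'}\|^2/(4h^2)}\big]_{t,t'}\succeq\tfrac c2\,\mathbf I,$$
where the last step is diagonal dominance.

Condition on data in $\mathcal E_1$. The vectors $x_k:=(R_{\theta_k}(s_t))_t$ are independent, $\|x_k\|^2\le Cnh$, and $\mathbb E\sum_kx_kx_k^\top\succeq c\lambda\mathbf I$ by (9). The matrix Chernoff bound [22] states that a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\beta_1$ and with total mean at least $\beta_2\mathbf I$, is at least $\beta_2\mathbf I/2$ except with probability $Ne^{-\beta_2/(8\beta_1)}$. Here that probability is at most $Ne^{-cK/n}\le1/n$.

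Up to a permutation, $\Phi\Phi^\top$ is a direct sum of principal submatrices of $\sum_kx_kx_k^\top$, one per action. Hence, for some $c_0>0$, the event
$$\mathcal E:=\mathcal E_1\cap\big\{\|\Phi^\top w\|\ge c_0\sqrt\lambda\,\|w\|\ \ \forall w\big\} \tag{13}$$
has probability at least $1-C\delta$.

### 3) The descent

Work on $\mathcal E$. Let $L_j$ be the loss at step $j$, so that $L_0\le1$. Let $\Phi_j$ be the analogue of $\Phi$ built from the current Gaussians. The gradient with respect to the weights is $\Phi_j^\top w_j$, where
$$w_j:=\frac2T\mathbf A^\top(\mathbf A\Phi_j\xi^{(j)}-\mathbf g),\qquad\|w_j\|\ge2(1-\alpha)\sqrt{L_j/T}$$
by (2). If $L_j=0$ the iterates are constant from then on, so assume $L_j>0$.

Suppose that
$$\|\Phi_j-\Phi\|\le c_0\sqrt\lambda/2. \tag{14}$$
Then the full gradient $\nabla_j$ satisfies
$$\|\nabla_j\|\ge\tfrac12c_0\sqrt\lambda\,\|w_j\|\ge c\sqrt{\lambda L_j/n}. \tag{15}$$
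By (4), the length of step $j$ is
$$\eta_j\|\nabla_j\|\le\frac{L_j-L_{j+1}}{\sigma_{\rm A}\|\nabla_j\|}\le\Lambda\big(\sqrt{L_j}-\sqrt{L_{j+1}}\big),\qquad\Lambda:=C\sqrt{n/\lambda}.$$
Thus, if (14) holds up to step $j$, the path up to step $j+1$ has length at most $\Lambda$.

Conversely, consider any initial part of the path with length at most $\Lambda$. Let $d_k$ be the length travelled by $(\mathbf m_k,\mathbf C_k)$, measured without the factor $1/\vartheta$ in (3). Minkowski's inequality gives
$$\sum_kd_k^2\le\vartheta\Lambda^2\le C\varepsilon\le1 .$$
In particular, $\mathbf C_k\succeq e^{-1}h^2\mathbf I$ along this part of the path.

Write $G_k(s)=e^{-x}$. Its gradient in $\mathbf m_k$ has norm at most $2\sqrt xe^{-x}\|\mathbf C_k^{-1/2}\|\le C/h$. Its gradient in $\mathbf C_k$, in the affine-invariant metric, has norm $xe^{-x}\le1$. Therefore
$$\sup_{s\in\mathfrak S}\Big(\sum_k|G_k(s)-R_{\theta_k}(s)|^2\Big)^{1/2}\le\frac{C\sqrt\vartheta\Lambda}h+\frac{\sqrt K}{n^2}\le C\varepsilon\sqrt{\lambda/n}. \tag{16}$$
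It follows that $\|\Phi_j-\Phi\|\le C\varepsilon\sqrt\lambda$, which implies (14) for large $n$. By induction, (14)–(16) hold for all $j$.

The path has finite length in a complete manifold, so it converges and stays in a compact set. The loss is smooth, so the accepted step sizes are bounded below. By (4) and (15), $L_j\to0$ geometrically.

Let $\hat\xi$ be the limiting weights, and let $\mathcal V:=\operatorname{range}(\Phi^\top\mathbf A^\top)$. Then $\|\hat\xi\|\le\Lambda$ and $\hat\xi=-\sum_j\eta_j\Phi_j^\top w_j$. Each $\Phi^\top w_j$ lies in $\mathcal V$, and $\sum_j\eta_j\|w_j\|\le C\Lambda/\sqrt\lambda$ by (15). Together with (16) and $\hat{\mathcal L}(\hat Q)=0$, this yields
$$\sup_z|\hat Q(z)-F_{\hat\xi}(z)|\le C\varepsilon,\qquad\|\mathbf A\Phi\hat\xi-\mathbf g\|\le C\varepsilon\sqrt n,\qquad\operatorname{dist}(\hat\xi,\mathcal V)\le C\varepsilon\sqrt{n/\lambda}. \tag{17}$$

### 4) A comparison solution

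Stack the vectors $\mathbf e$ of Lemma 3 over all episodes, and set $\mathbf y:=Q^\circ(\mathbf z)+\mathbf e$. Then $\mathbf A\mathbf y=\mathbf g$ and $\mathbf e\in\operatorname{range}(\mathbf A^\top)$.

Let $\varphi$ be a square-integrable function with values in a separable Hilbert space. By (5), the episodes contribute independent centered terms to $\sum_te_t\varphi(z_t)$. The boundedness of $e_t$, the Cauchy–Schwarz inequality and (6) give
$$\mathbb E\Big\|\sum_te_t\varphi(z_t)\Big\|^2\le Cn\int\|\varphi\|^2d\mathfrak P. \tag{18}$$

For each action, take $q$ within $\ell$ of the infimum that defines $\rho_{Q^\circ}(\ell)$, and delete its frequencies above $1/\ell$. Call the resulting function of $(s,a)$ by $f$. By Plancherel's identity and (10),
$$\|f-Q^\circ\|_2\le C\bar\varepsilon,\qquad\|v_f\|^2\le C\frac{\ell^{3-D}}h\Big(\frac{\bar\varepsilon}\ell\Big)^2=Cn\bar\varepsilon^2 .$$

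Define
$$v_0:=\sum_te_tR(z_t),\qquad v_1:=v_f-\sum_te_tR_1(z_t),\qquad v:=v_0+v_1 .$$
The function represented by $v$ is
$$F:=\langle v,R(\cdot)\rangle=f+\sum_te_t\Psi_2(\cdot,z_t).$$
By (11) and (18),
$$\mathbb E\|v\|^2\le Cn,\qquad\mathbb E\|v_1\|^2\le Cn\bar\varepsilon^2,\qquad\mathbb E\|F-Q^\circ\|_2^2\le C\bar\varepsilon^2. \tag{19}$$

At the data,
$$y_t-F(z_t)=(Q^\circ-f)(z_t)+\Psi_1(0)e_t-\sum_{t'\ne t}e_{t'}\Psi_2(z_t,z_{t'}).$$
The first two terms have expected sum of squares at most $Cn\bar\varepsilon^2$, by (6) and (11). The last sum is split into two parts.

- For the indices $t'$ in other episodes, condition on the episode of $t$ and apply (18). The second moment is at most $Cn\int\Psi_2^2\le Ch/\ell$ for each $t$.
- For the indices in the same episode, the Cauchy–Schwarz inequality and (6) bound the expected sum of squares over all $t$ by $Cn\int\Psi_2^2$.

Hence
$$\mathbb E\|\mathbf y-F(\mathbf z)\|^2\le Cn\bar\varepsilon^2. \tag{20}$$

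Now sample the coefficient function, action by action: $\xi_k^\circ:=v(\theta_k)/\lambda$. The part coming from $v_0$ equals $\Phi^\top\mathbf e/\lambda\in\mathcal V$. The $\theta_k$ are independent of the data, so (9) and (19) give
$$\mathbb E\operatorname{dist}(\xi^\circ,\mathcal V)^2\le\mathbb E\|v_1\|^2/\lambda\le Cn\bar\varepsilon^2/\lambda. \tag{21}$$

Given the data, the bias–variance decomposition and (9) give, for every $z=(s,a)$,
$$\mathbb E\big[(F_{\xi^\circ}(z)-F(z))^2\mid\text{data}\big]\le\frac1\lambda\int_{|b|\le2}|v(\theta)|^2R_\theta(s)^2\,d\theta+n^{-20}\|v\|^2 .$$
Integrate this bound using $\int R_\theta^2\,d\nu\le Ch$, and sum it over the data using (12). Since $nh/\lambda\le Cn/K$, (19) and (20) yield
$$\mathbb E\|F_{\xi^\circ}-Q^\circ\|_2^2\le C\bar\varepsilon^2,\qquad\mathbb E\big[\mathbf 1_{\mathcal E_1}\|\mathbf y-\Phi\xi^\circ\|^2\big]\le Cn\bar\varepsilon^2. \tag{22}$$

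### 5) Conclusion

Let $\Delta:=\hat\xi-\xi^\circ$. On $\mathcal E$, by (2) and (13), the projection of $\Delta$ onto $\mathcal V$ has norm at most $C\|\mathbf A\Phi\Delta\|/\sqrt\lambda$. Its orthogonal component is bounded by the distances in (17) and (21). Moreover,
$$\mathbf A\Phi\Delta=(\mathbf A\Phi\hat\xi-\mathbf g)+\mathbf A(\mathbf y-\Phi\xi^\circ).$$
Therefore (17), (21) and (22) give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(\|\mathbf A\Phi\Delta\|^2+\lambda\|\Delta\|^2\big)\big]\le Cn\bar\varepsilon^2. \tag{23}$$

Let $X_i^\top$ be the row of $\mathbf A\Phi$ for the first transition of episode $i$. Given the $\theta_k$, these vectors are independent and identically distributed, and $\mathbb E\|X_i\|^2\le4\lambda$ by (9). With $\mathbb E'$ denoting expectation over a fresh episode, define
$$Z:=\sup_{\|\xi\|\le1}\Big|\,\mathbb E'|\xi^\top X|-\frac1n\sum_i|\xi^\top X_i|\,\Big| .$$
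Symmetrization and the contraction principle for the 1-Lipschitz map $|\cdot|$ [23, Lemma 6.3 and Theorem 4.12] give, for independent random signs $\epsilon_i$,
$$\mathbb EZ^2\le16\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|^2\le\frac{64\lambda}n .$$

By (7) and homogeneity,
$$\|F_\Delta\|_1\le C\,\mathbb E'|\Delta^\top X|\le C\Big(\frac{\|\mathbf A\Phi\Delta\|}{\sqrt n}+Z\|\Delta\|\Big).$$
The Cauchy–Schwarz inequality and (23) give $\mathbb E[\mathbf 1_{\mathcal E}\|F_\Delta\|_1]\le C\bar\varepsilon$. Finally,
$$\hat Q-Q^\circ=(\hat Q-F_{\hat\xi})+F_\Delta+(F_{\xi^\circ}-Q^\circ),$$
and the first and last terms are bounded by (17) and (22). ∎

## Appendix D. Proof of Theorem 6

The propagation of errors follows the classical argument for approximate PI [2]. Let
$$\Delta_r:=\sup_z\big(\mathcal T_{\mu_{r+1}}Q_{\mu_r}-\mathcal TQ_{\mu_r}\big)(z).$$
Since $\mu_{r+1}$ is greedy for $\hat Q_r$,
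$$Q_{\mu_r}(s,\mu_{r+1}(s))-\min_aQ_{\mu_r}(s,a)\le2\max_a|\hat Q_r-Q_{\mu_r}|(s,a).$$
Integration against the bounded transition density gives
$$0\le\Delta_r\le\min\Big\{2p_1|\mathfrak A|\,\|\hat Q_r-Q_{\mu_r}\|_1,\ \frac2{1-\alpha}\Big\}. \tag{24}$$

Because $\mathcal TQ_{\mu_r}\le Q_{\mu_r}$, one has $\mathcal T_{\mu_{r+1}}Q_{\mu_r}\le Q_{\mu_r}+\Delta_r$. Iterating gives $Q_{\mu_{r+1}}\le Q_{\mu_r}+\Delta_r/(1-\alpha)$. One more application of $\mathcal T_{\mu_{r+1}}$ gives
$$Q^\diamond\le Q_{\mu_{r+1}}\le\mathcal TQ_{\mu_r}+\frac{\Delta_r}{1-\alpha}.$$
Since $\mathcal T$ is an $\alpha$-contraction in the sup norm,
$$\|Q_{\mu_r}-Q^\diamond\|_\infty\le\frac{2\alpha^r}{1-\alpha}+\frac1{1-\alpha}\sum_{j<r}\alpha^{r-1-j}\Delta_j. \tag{25}$$
Theorem 4 applies in each round, conditionally on the past. Together with (24), it gives the stated bound in expectation.

Every $Q_\mu$ equals $g$ plus $\alpha$ times the image of a function bounded by $1/(1-\alpha)$ under the integral operator with kernel $p$. This operator is Hilbert–Schmidt from $L_2(\nu)$ to $L_2(\mathfrak P)$, so the family $\{Q_\mu\}$ is precompact. The map $Q\mapsto\rho_Q(\ell)$ is Lipschitz on $L_2(\mathfrak P)$, uniformly in $\ell$. Hence $\sup_\mu\rho_{Q_\mu}(\ell)\to0$ as $\ell\to0$.

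For the last claim, $\alpha^r\le1/n$ and $r\delta\to0$, so the events $\mathcal E$ of all $r$ rounds hold with probability tending to one. Restricted to these events, the sum in (25) has expectation $O(n^{-1/(D+2)})$. Markov's inequality completes the proof. ∎

## References

[1] M. Vu and K. Slavakis, "Gaussian-mixture-model Q-functions for policy iteration in reinforcement learning," arXiv:2512.18763, 2025.

[2] D. P. Bertsekas, *Reinforcement Learning and Optimal Control*. Athena Scientific, 2019.

[3] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[4] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *Proc. ICML*, 1995.

[5] A. Antos, C. Szepesvári, and R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Mach. Learn.*, vol. 71, 2008.

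[6] Y. Feng, L. Li, and Q. Liu, "A kernel loss for solving the Bellman equation," in *Proc. NeurIPS*, 2019.

[7] Y. Zhu and L. Ying, "Borrowing from the future: An attempt to address double sampling," in *Proc. MSML*, 2020.

[8] M. Vu and K. Slavakis, "Sparse Gaussian-mixture-model Q-functions via Hadamard overparametrization for online reinforcement learning," arXiv:2607.23474, 2026.

[9] D. Lee and H. Yang, "Bellman residual minimization for control: Geometry, stationarity, and convergence," arXiv:2601.18840, 2026.

[10] Y. Engel, S. Mannor, and R. Meir, "Reinforcement learning with Gaussian processes," in *Proc. ICML*, 2005.

[11] C. Xiao et al., "Understanding and leveraging overparameterization in recursive value estimation," in *Proc. ICLR*, 2022.

[12] S. Fujimoto, D. Meger, D. Precup, O. Nachum, and S. S. Gu, "Why should I trust you, Bellman? The Bellman error is a poor replacement for value error," in *Proc. ICML*, 2022.

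[13] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," in *Proc. COLT*, 2019.

[14] M. Belkin, A. Rakhlin, and A. B. Tsybakov, "Does data interpolation contradict statistical optimality?" in *Proc. AISTATS*, 2019.

[15] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart, "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," in *Proc. NeurIPS*, 2023.

[16] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[17] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *Proc. NeurIPS*, 2019.

[18] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" in *Proc. ICML*, 2019.

[19] C. Cheng, J. Duchi, and R. Kuditipudi, "Memorize to generalize: On the necessity of interpolation in high dimensional linear regression," in *Proc. COLT*, 2022.

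[20] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[21] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
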